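# Minimax Regret of Distributed Strongly Convex Optimization over I.I.D. Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network receive streams of strongly convex, possibly non-smooth losses on a convex set in $\mathbb R^d$, and their links work only at random times. The losses are arbitrary but fixed in advance, and messages may carry whole losses. For communication graphs drawn i.i.d. from any known distribution, and a bound on the average of the nodes' Lipschitz constants, we determine the minimax expected regret of every node up to universal constants, for all $d$ and all horizons $T$. It is governed by the lower tail of the time that information takes to arrive. In fixed dimension, the order of the growing term is the same as with perfect links, and this is attainable without knowing the distribution. We also give matching bounds when all losses share one Lipschitz constant. If the links of a bounded-degree graph of diameter $D$ work independently with probability $p$, and $T\ge(D/p)^2$, the worst node has minimax regret of order $D\log T+(D/p)\min\{\log T,\,D+\log d\}$. If the links of a fixed graph work with probability $t^{-\gamma}$ at time $t$, then in fixed dimension a node of eccentricity $D\ge2$ passes from logarithmic to polynomial regret at $\gamma=1/(2D)$.

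## I. Introduction

Consider $n$ computers that cooperate to minimize

$$F(w)=\frac1T\sum_{t=1}^T f^t(w),\qquad f^t(w)=\frac1n\sum_{j=1}^n f_j^t(w),$$

over a convex set $\mathcal W\subset\mathbb R^d$. Here $f_j^t$ is the loss of the data point that node $j$ sees at time $t$. The losses are strongly convex and Lipschitz, but need not be smooth. We ask how much regret a node must suffer when its links are available only at random times.

A single processor can guarantee regret $O(\log T)$ [2]. Tsianos and Rabbat [1] studied the problem on a fixed graph, without smoothness and with communication between neighbors only. They gave an error bound of order $\log(\sqrt nT)/T$ divided by a spectral gap, and proposed investigating online algorithms that communicate less and less often. Yan et al. [3] proved logarithmic regret on a fixed graph. The best bound we know for gossip algorithms is $O(\rho^{-1/2}\log n\log T)$ in our normalization, where $\rho$ is the spectral gap. It is due to Wan et al. [4], who show that it is nearly tight on certain graphs. With only $K$ communication rounds, fixed in advance, the regret is $\Omega(T/K)$ [4], [5]. Recent work extends these results to compressed messages [6].

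Random links are the simplest way to communicate less, since they need no common schedule. They are also the standard model of unreliable networks. Existing analyses use the spectrum of an expected consensus matrix [7]–[9]. Work on adversarial learning with delayed feedback uses the total or the largest delay [10], [11]. In all such bounds known to us, the unreliability of the network multiplies the term that grows with $T$.

We show that this multiplicative cost can be avoided, and we determine what replaces it. The losses are fixed independently of the links, and nodes may forward losses to each other. Let $q(a)$ be the probability that information from the least favorable source reaches a given node within $a$ steps. Let $\tau$ be the first $a$ with $q(a)\ge1/2$. For i.i.d. graphs with a known distribution and a bound on the average Lipschitz constant, Theorem 1 shows that the minimax regret of that node has order

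$$\Psi[q]=\sum_{a=1}^{\min\{\tau,T\}}\log\left(1+\min\left\{\frac Ta,\ \frac{d}{q(a-1)}\right\}\right),\tag{1}$$

where $d/0=\infty$. In fixed dimension, only the delays that are impossible to beat contribute a factor $\log T$. When $d\ge T\ge\tau$, the familiar product of a typical delay and a logarithm returns.

Theorem 2 evaluates the regret for independent link failures on bounded-degree graphs, in the loss class of [1]. Theorem 3 answers the question of [1] for independent links that become rarer with time, in fixed dimension and for nodes of eccentricity at least two. Theorem 4 attains the optimal growth rate along almost every sample path, without knowledge of the link distribution. To our knowledge these results are new.

The algorithm combines two known tools. One is inverse-probability weighting, used in online learning with sampled feedback in [12]. The other is exponential weighting with a strongly log-concave density [2], [13]. The benefit of a slowly changing distribution against a fixed loss sequence is familiar from learning with limited switching [13]–[15]. What we add is that the weights can be *temporary*. They tend to one as a loss ages, so their noise does not accumulate, and its second-order effect is summable even without smoothness. Our lower bound uses blocks of repeated losses, as in [10], [14], [15]. It adds hinges that cap the gain from a lucky early message. Delay quantiles also appear in [16], for bandits with i.i.d. rewards.

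Section II sets up the problem and Section III gives the algorithm. Section IV proves the main bounds. Sections V and VI treat increasingly sparse links and unknown networks, and Section VII lists open questions.

## II. Online Convex Optimization over Random Networks

There are $n\ge2$ nodes. At step $t$, node $i$ chooses $w_i(t)\in\mathcal W$ and then observes the function $f_i^t$. A random directed graph $G_t$ is then drawn, and each node may send a message along each of its outgoing edges. As in [3], [4], a node is judged on the network-wide loss:

$$R_i(T)=\sum_{t=1}^Tf^t(w_i(t))-\min_{w\in\mathcal W}\sum_{t=1}^Tf^t(w).$$

### A. Assumptions

**Assumption 1.** The set $\mathcal W$ is known, compact and convex, with nonempty interior. Each $f_j^t$ is $\sigma$-strongly convex on $\mathcal W$. The losses are fixed before the run.

**Assumption 2.** For every $t$, the Lipschitz constants on $\mathcal W$ satisfy $\frac1n\sum_j\operatorname{Lip}(f_j^t)\le L$.

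The losses are called *uniform* if every $f_j^t$ is $L$-Lipschitz. This is the class of [1].

**Assumption 3.** The graphs $G_t$ are i.i.d. with a known distribution. The edges that have positive probability form a strongly connected graph, called the support.

Edges within one $G_t$ may be arbitrarily dependent. Static graphs, independent link failures, pairwise gossip and random node availability are all covered.

### B. Example: Training a Classifier

Let $f_j^t(w)=\frac\sigma2\|w\|^2+\max\{0,1-y\langle w,x\rangle\}$, where $(x,y)$ is the example at node $j$, with $\|x\|\le1$ and $y=\pm1$. On the ball of radius $1/\sigma$ these losses are uniform with $L=2$. Forwarding a loss means sending one example.

Suppose instead that a single example arrives somewhere in the network at each step. The receiving node multiplies its hinge term by $n$, and the other nodes have no hinge term. The losses are no longer uniform with $L=2$, but Assumption 2 still holds with that constant.

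### C. Information Flow

Fix a node $i$. For $s<t$, put $I_j(s,t)=1$ if there are nodes $v_s=j,v_{s+1},\dots,v_t=i$ such that, for each $s\le u<t$, either $v_u=v_{u+1}$ or $(v_u,v_{u+1})\in G_u$. Otherwise, and when $s=t$, put $I_j(s,t)=0$.

For any algorithm, $w_i(t)$ is a function of the graphs, the internal randomness, and the losses $f_j^s$ with $I_j(s,t)=1$. Write $q_j(s,t)=\mathbb E I_j(s,t)$.

Under Assumption 3 this probability depends only on $a=t-s$, and we write it as $q_j(a)$. For a set $S$ of nodes, let $q_S(a)$ be the probability that $I_j(s,s+a)=1$ for some $j\in S$. Define

$$q(a)=\min_jq_j(a),\qquad \tau=\min\{a:q(a)\ge1/2\},\qquad D_i=\min\{a:q(a)>0\}.$$

Thus $D_i$ is the largest distance from a node to $i$ in the support. We use (1) for other nondecreasing functions $q$ as well, with the corresponding $\tau$.

The *minimax regret* $\mathcal R_i(T)$ is the smallest worst-case value of $\mathbb ER_i(T)$ that a randomized algorithm can guarantee, for the least favorable $\mathcal W\subset\mathbb R^d$. Messages and computation are unrestricted. We write $\mathcal R_i^{\rm u}(T)\le\mathcal R_i(T)$ for the same quantity over uniform losses.

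## III. Algorithm

Rescaling $w$ by $L/\sigma$ and the losses by $L^2/\sigma$ reduces the problem to $L=\sigma=1$. We use these units in the algorithm and in all proofs, and translate $\mathcal W$ so that it contains $0$. Put

$$g_j^t(w)=f_j^t(w)-\tfrac12\|w\|^2.$$

These functions are convex.

**Algorithm 1: Importance-weighted flooding (node $i$).** The parameters are positive integers $\ell_1,\ell_2,\dots$. At step $t$:

1. Form
$$\hat P_t(w)=\frac t2\|w\|^2+\frac1n\sum_{j=1}^n\sum_{s\le t-\ell_t}\frac{I_j(s,t)}{q_j(s,t)}\,g_j^s(w).$$
2. Choose $w_i(t)$ to be the mean of the density on $\mathcal W$ proportional to $\exp(-d\hat P_t/\ell_t)$.
3. Observe $f_i^t$ and store it with the tag $(i,t)$.
4. On each active outgoing edge, send the stored losses not yet sent on that edge. Store the losses received.

Node $i$ holds $f_j^s$ at step $t$ exactly when $I_j(s,t)=1$, so it can form $\hat P_t$. Each node uses its own parameters, and the communication does not depend on them. Under Assumption 3 we take

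$$\ell_t=\min\{a\ge1:\ a=\tau\ \text{ or }\ t\,q(a)^6\ge ad\}.\tag{2}$$

At first the node uses only losses that have probably arrived. Later it also uses fresher losses, which arrive rarely and receive large weights. The horizon $T$ is not needed.

## IV. Convergence Analysis

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.** *Under Assumptions 1–3, for every node $i$ and all $d,T\ge1$,*

$$c\,\frac{L^2}{\sigma}\,\Psi[q]\ \le\ \mathcal R_i(T)\ \le\ C\,\frac{L^2}{\sigma}\,\Psi[q].$$

*Algorithm 1 with the parameters (2) attains the upper bound at all nodes simultaneously.*

**Theorem 2.** *Let $G$ be a connected undirected graph with diameter $D$ and maximum degree $\Delta$. Suppose each edge is active independently with probability $p\in(0,1]$ at each step. Put*

$$\Xi=D\log(1+T)+\frac Dp\min\{\log(1+T),\ D+\log d\}.$$

*For $T\ge(D/p)^2$,*

$$\frac c\Delta\,\frac{L^2}\sigma\,\Xi\ \le\ \max_i\mathcal R_i^{\rm u}(T)\ \le\ \max_i\mathcal R_i(T)\ \le\ C\,\frac{L^2}\sigma\,\Xi.$$

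*The upper bound holds for every $T\ge1$.*

*Remark 1:* For a fixed network and dimension, $\Psi[q]=D_i\log T+O(1)$ as $T\to\infty$. The coefficient depends only on the support. In contrast, if $d\ge T\ge\tau$, then $\Psi[q]$ has order $\tau\log(1+T/\tau)$.

*Remark 2:* For uniform losses, the upper bounds in Theorems 1–3 can be attained with at most $T$ losses sent in each direction of each link, given shared randomness (Section IV-D). In the classifier example this is one data point per link per step on average, the same order of traffic as in [1].

We first prove an upper and a lower bound that hold for any distribution of the graph sequence, and then specialize them.

### A. Properties of Strongly Convex Functions

**Lemma 1.** *The diameter of $\mathcal W$ is at most $2$. Consequently $R_i(T)\le2T$, and $\frac1n\sum_j\operatorname{Lip}(g_j^t)\le3$ for every $t$.*

*Proof.* The function $f=f^1$ is $1$-Lipschitz and $1$-strongly convex. Take $u,v\in\mathcal W$ with $f(u)\le f(v)$. For $0<\lambda<1$,

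$$-\lambda\|u-v\|\le f(v+\lambda(u-v))-f(v)\le-\tfrac12\lambda(1-\lambda)\|u-v\|^2.$$

Dividing by $\lambda$ and letting $\lambda\to0$ gives $\|u-v\|\le2$. The other claims follow because $f^t$ is $1$-Lipschitz and $\frac12\|w\|^2$ is $2$-Lipschitz on $\mathcal W$. ∎

Given a temperature $\theta>0$, write $\langle f\rangle_P$ and $\operatorname{Cov}_P$ for means and covariances under the density on $\mathcal W$ proportional to $e^{-P/\theta}$. We use the following standard form of the Brascamp–Lieb inequality [17]. If $P$ is $t$-strongly convex on $\mathcal W$, then every Lipschitz function $h$ satisfies

$$\operatorname{Var}_P(h)\le\frac\theta t\,\big\langle\|\nabla h\|^2\big\rangle_P.\tag{3}$$

**Lemma 2.** *Let $P$ and $P+E$ be Lipschitz and $t$-strongly convex. Let $E$ be $M$-Lipschitz and $f$ be $1$-Lipschitz. Put $Z(E)=-\theta^{-1}\operatorname{Cov}_P(f,E)$, which is linear in $E$. Then*

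$$|\langle f\rangle_{P+E}-\langle f\rangle_P|\le\frac Mt,\qquad |\langle f\rangle_{P+E}-\langle f\rangle_P-Z(E)|\le\frac{M^2}{\sqrt\theta\,t^{3/2}}.$$

*Moreover, $|Z(h)|\le\operatorname{Lip}(h)/t$ for every Lipschitz $h$.*

*Proof.* For $u\in[0,1]$, the function $P_u=P+uE$ is $t$-strongly convex. Put $\phi(u)=\langle f\rangle_{P_u}$ and $E_u=E-\langle E\rangle_{P_u}$. Differentiation gives

$$\phi'(u)=-\theta^{-1}\operatorname{Cov}_{P_u}(f,E),\qquad \phi''(u)=\theta^{-2}\operatorname{Cov}_{P_u}(f,E_u^2).$$

By (3), $\operatorname{Var}f\le\theta/t$ and $\operatorname{Var}E\le M^2\theta/t$. Applying (3) to $E_u^2$ gives

$$\operatorname{Var}(E_u^2)\le4M^2\frac\theta t\operatorname{Var}E\le4M^4\Big(\frac\theta t\Big)^2.$$

Cauchy–Schwarz now gives $|\phi'|\le M/t$ and $|\phi''|\le2M^2\theta^{-1/2}t^{-3/2}$. Taylor's theorem proves the two displayed bounds. The bound on $Z(h)$ follows from (3) and Cauchy–Schwarz in the same way. ∎

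### B. Exponential Weights with a Varying Temperature

From now on, the temperature at step $t$ is $\theta_t=\ell_t/d$. Put $F_t=\sum_{s\le t}f^s$ and $\log_+x=\max\{0,\log x\}$. The next lemma bounds the regret of an ideal learner that sees all losses, including the current one.

**Lemma 3.** *With the convention $\ell_{T+1}=0$,*

$$\sum_{t=1}^T\langle f^t\rangle_{F_t}-\min F_T\ \le\ \Gamma:=\sum_{t\le T:\ \ell_t>\ell_{t+1}}\int_{\ell_{t+1}}^{\ell_t}\Big(2+\log_+\frac tz\Big)\,dz.$$

*If $\ell_1\le\dots\le\ell_T$, then $\Gamma\le\ell_T(3+\log T)$.*

*Proof.* Let $U$ be uniform on $\mathcal W$. Define

$$\Phi_t(z)=-\frac zd\log\mathbb E\,e^{-dF_t(U)/z}\quad(z>0),\qquad \Phi_t(0)=\min F_t.$$

Shrink $\mathcal W$ toward the minimizer of $F_t$ by the factor $\epsilon=\min\{1,z/t\}$. The resulting set has probability $\epsilon^d$, and on it $F_t\le\min F_t+2z$. Hence

$$0\le\Phi_t(z)-\min F_t\le z\big(2+\log_+(t/z)\big).$$

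In particular, $\Phi_t$ is continuous at $0$. At temperature $z/d$ we have $\Phi_t'(z)=(\Phi_t(z)-\langle F_t\rangle_{F_t})/z$. This equals $1/d$ times the relative entropy of the density with respect to the uniform one. Therefore

$$0\le\Phi_t'(z)\le2+\log_+(t/z).\tag{4}$$

Jensen's inequality gives

$$\Phi_t(\ell_t)-\Phi_{t-1}(\ell_t)=\theta_t\log\langle e^{f^t/\theta_t}\rangle_{F_t}\ge\langle f^t\rangle_{F_t}.$$

Since $\Phi_0=0$, the left sides sum to $\min F_T+\sum_{t\le T}[\Phi_t(\ell_t)-\Phi_t(\ell_{t+1})]$. Now apply (4). For nondecreasing parameters, only $t=T$ contributes to $\Gamma$. ∎

### C. Bounding the Network Error

**Lemma 4.** *Let the graphs have any joint distribution. Suppose that $q(s,t):=\min_jq_j(s,t)$ is positive whenever $s\le t-\ell_t$, and put*

$$V_t=\sum_{s\le t-\ell_t}\sqrt{\frac{1-q(s,t)}{q(s,t)}}.$$

*Then Algorithm 1 satisfies*

$$\mathbb ER_i(T)\le\Gamma+3\sum_{t=1}^T\min\Big\{1,\frac{\ell_t}t\Big\}+\sum_{t=1}^T\min\left\{\frac{3V_t}t,\ \frac{9\sqrt d\,V_t^2}{\sqrt{\ell_t}\,t^{3/2}}\right\}.\tag{5}$$

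*Proof.* Let

$$\bar P_t=\mathbb E\hat P_t=\frac t2\|w\|^2+\frac1n\sum_j\sum_{s\le t-\ell_t}g_j^s.$$

All three functions $\hat P_t$, $\bar P_t$ and $F_t$ are $t$-strongly convex. By Lemma 1, the difference $F_t-\bar P_t$ is $3\min\{\ell_t,t\}$-Lipschitz. Lemma 2 gives

$$\langle f^t\rangle_{\bar P_t}\le\langle f^t\rangle_{F_t}+3\min\{1,\ell_t/t\}.$$

The error $E_t=\hat P_t-\bar P_t$ has mean zero. Its Lipschitz constant is at most

$$M_t=\sum_{s\le t-\ell_t}\sum_j\frac{\operatorname{Lip}(g_j^s)}n\left|\frac{I_j(s,t)}{q_j(s,t)}-1\right|.$$

The last factor has second moment $(1-q_j(s,t))/q_j(s,t)$. Minkowski's inequality therefore gives $(\mathbb EM_t^2)^{1/2}\le3V_t$. This requires no independence among the indicators.

Apply Lemma 2 with $P=\bar P_t$ and $E=E_t$. Both $\bar P_t$ and $f^t$ are deterministic, so $\mathbb EZ(E_t)=0$. The two bounds of that lemma show that $\mathbb E\langle f^t\rangle_{\hat P_t}-\langle f^t\rangle_{\bar P_t}$ is at most the last minimum in (5).

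Finally, $f^t(w_i(t))\le\langle f^t\rangle_{\hat P_t}$ by convexity. Sum over $t$ and use Lemma 3. ∎

### D. Reducing the Traffic

Lemmas 3 and 4 use only four properties: the diameter bound, convexity of each $g_j^t$, $\operatorname{Lip}(f^t)\le1$, and $\frac1n\sum_j\operatorname{Lip}(g_j^t)\le3$.

Suppose the losses are uniform. Using shared randomness, draw independent uniform nodes $J_t$, and replace $g_j^t$ by $n\mathbf 1\{j=J_t\}g_j^t$. The network-wide loss becomes $f_{J_t}^t$, and all four properties persist. Thus (5) holds for the new losses, conditionally on the sequence $(J_t)$.

The prediction $w_i(t)$ is independent of $J_t$, so its expected loss is the same for the old and new losses. Also $\mathbb E\min_w\sum_tf_{J_t}^t(w)\le\min F_T$. Hence (5) holds for the original losses. Only one nonzero function is created at each step, and zero functions need not be sent. This proves Remark 2.

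### E. A Hard Sequence of Losses

Call the steps $2^m\le t<2^{m+1}$ *phase* $m$. Let $m_1=\lfloor\log_2(T+1)\rfloor-1$ be the last complete phase, so that $2^{m_1}>T/4$.

**Lemma 5.** *Let the graphs have any joint distribution. Let $0<A\le1/2$ and $0\le m_0\le m_1$, and let*

$$2^{m_0}\ge b_{m_0}\ge b_{m_0+1}\ge\dots\ge b_{m_1}\ge1$$

*be powers of two. For $m_0\le m\le m_1$, cut phase $m$ into blocks of $b_m$ steps. Suppose there are nonempty node sets $S_m$ such that every block of phase $m$, with first step $s$ and last step $t$, satisfies*

$$\Pr\big(I_j(s,t)=1\text{ for some }j\in S_m\big)\le\frac1{32}\min\left\{1,\sqrt{db_m/2^m}\right\}.\tag{6}$$

*Then $\mathcal R_i(T)\ge\frac{A^2}{64}\sum_mb_m$. If $|S_m|\ge2An$ for all $m$, the same bound holds for $\mathcal R_i^{\rm u}(T)$.*

*Proof.* Let $\mathcal W$ be the ball of radius $1/4$ around $0$, and let $d'$ be the largest power of two not exceeding $d$. For $m_0\le m\le m_1$, put

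$$d_m=\min\Big\{d',\frac{2^m}{b_m}\Big\},\qquad N_m=\frac{2^m}{b_md_m},\qquad \delta_m=\frac A8\sqrt{\frac{b_m}{d_m2^m}}.$$

Assign $N_m$ blocks of phase $m$ to each of the first $d_m$ coordinates. Give every block an independent uniform sign. Let $\Sigma_{m,k}$ be the sum of the signs assigned to coordinate $k$ in phase $m$.

Define $u_m\in\mathbb R^d$ to have entries $\delta_m\operatorname{sgn}(\Sigma_{m,k})$ for $k\le d_m$ and zeros elsewhere, where $\operatorname{sgn}0=0$. Put $u_m=0$ for all other phases. The vectors $u_m$ are independent and have mean zero. Set

$$c_m=\sum_{m'<m}u_{m'},\qquad u=\sum_mu_m.$$

Since $\|u_m\|\le\frac A8\,2^{-(m-m_0)/2}$, all the $c_m$ and $u$ lie in $\mathcal W$. Since $\delta_{m+1}\le\delta_m/\sqrt2$, every entry of $u-c_m$ has absolute value at most $4\delta_m$.

In a block of phase $m$ with coordinate $k$ and sign $\xi$, use the losses

$$f_j^t(w)=\frac12\|w-c_m\|^2+\mathbf 1\{j\in S_m\}\frac{An}{|S_m|}\max\{-\xi(w-c_m)_k,\ -4\delta_m\}.$$

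In phases outside $[m_0,m_1]$, omit the second term. The quadratic term is $\frac12$-Lipschitz on $\mathcal W$. Thus Assumptions 1 and 2 hold, and the losses are uniform when $|S_m|\ge2An$.

*Loss of the comparator $u$.* Fewer than $2^{m+1}$ steps belong to phases up to $m$. By independence of the $u_m$, the quadratic terms have total expectation at most

$$\sum_m2^m\,\mathbb E\|u_m\|^2\le\sum_m2^md_m\delta_m^2=\frac{A^2}{64}\sum_mb_m.$$

At $u$, each maximum equals its first argument. The vectors $u_{m'}$ with $m'>m$ have mean zero and are independent of the signs of phase $m$. Also $\mathbb E|\Sigma_{m,k}|\ge\sqrt{N_m}/2$ by Khintchine's inequality. The hinge terms of phase $m$ therefore have total expectation at most

$$-Ab_md_m\delta_m\frac{\sqrt{N_m}}2=-\frac{A^2}{16}\,b_m.$$

*Loss of node $i$.* The quadratic terms are nonnegative. Fix a block, and let $\mathcal E$ be the event in (6), which depends only on the graphs.

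Outside $\mathcal E$, the predictions of node $i$ in this block do not depend on its sign $\xi$. Neither does $c_m$. Bounding the maximum below by its first argument shows that its conditional expectation is nonnegative. On $\mathcal E$, the maximum is at least $-4\delta_m$.

Since $d'\ge d/2$, condition (6) gives $\Pr(\mathcal E)\le1/(16\sqrt{N_m})$. The expected loss of the node in phase $m$ is thus at least

$$-\frac{4A\delta_m2^m}{16\sqrt{N_m}}=-\frac{A^2}{32}\,b_m.$$

The expected regret is at least $A^2\big(\frac1{16}-\frac1{64}-\frac1{32}\big)\sum_mb_m=\frac{A^2}{64}\sum_mb_m$. The signs are independent of the graphs and of the algorithm, so some fixed choice of signs attains this bound. ∎

### F. Analysis over Multiple Phases

**Lemma 6.** *Under Assumption 3, let $\mathcal S$ be a nonempty family of nonempty node sets, and put $r(a)=\min_{S\in\mathcal S}q_S(a)$. For $0<A\le1/2$,*

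$$\mathcal R_i(T)\ge cA^2\,\Psi[r].$$

*If every $S\in\mathcal S$ has at least $2An$ nodes, the same bound holds for $\mathcal R_i^{\rm u}(T)$.*

*Proof.* Let $H$ be the number of terms in $\Psi[r]$. For $1\le a\le H$, we have $r(a-1)<1/2$ and

$$Y_a:=\min\{T/a,\ d/r(a-1)\}\ge1.$$

Let $b(a)$ be the largest power of two not exceeding $\max\{1,a/128\}$. Then $a\le256\,b(a)$. Define $m_0$ by $2^{m_0}=b(H)$, and note that $m_0\le m_1$.

For $m_0\le m\le m_1$, let $b_m$ be the largest power of two $b\le2^{m_0}$ such that

$$r(b-1)\le\frac1{32}\min\left\{1,\sqrt{db/2^m}\right\}.$$

The value $b=1$ always qualifies, and $b_m$ is nonincreasing in $m$. Choose $S_m\in\mathcal S$ attaining $r(b_m-1)$. Lemma 5 then gives regret at least $\frac{A^2}{64}\sum_mb_m$.

We have $64(b(a)-1)\le a-1$. By Lemma 7(c) in the Appendix, $r(b(a)-1)\le r(a-1)/32$. Hence

$$b_m\ge b(a)\qquad\text{whenever}\qquad 2^m\le\frac{d\,b(a)}{r(a-1)^2}.\tag{7}$$

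Let $\nu(a)$ count the phases $m\in[m_0,m_1]$ with $256\,b_m\ge a$. Then $\sum_{a\le H}\nu(a)\le256\sum_mb_m$. Taking $a=H$ and $m=m_0$ in (7) shows that $\nu(a)\ge1$ for all $a\le H$.

Both $2^{m_1}$ and $d\,b(a)/r(a-1)^2$ are at least $aY_a/256$, while $2^{m_0}\le H$. So (7) also gives

$$\nu(a)\ge\log_2Y_a-8-\log_2(H/a).$$

Since $\sum_{a\le H}\log_2(H/a)\le2H$, we conclude that

$$\Psi[r]\le\sum_{a\le H}(1+\log_2Y_a)\le\sum_{a\le H}\nu(a)+11H\le12\sum_{a\le H}\nu(a)\le3072\sum_mb_m.\qquad∎$$

### G. Proof of Theorem 1

The lower bound is Lemma 6 with $A=1/2$ and the family of all singletons.

For the upper bound, first suppose $\tau>T$. Then $\Psi[q]\ge T\log2$, and Lemma 1 suffices. So assume $\tau\le T$.

Lemma 7(b) gives $V_t\le2\ell_t\,q(\ell_t)^{-3/2}$, and $V_t=0$ when $t\le\ell_t$. There are two cases.

- If $\ell_t=\tau$, then $3V_t/t\le18\ell_t/t$.
- If $\ell_t<\tau$, then (2) gives
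$$\frac{9\sqrt d\,V_t^2}{\sqrt{\ell_t}\,t^{3/2}}\le36\,\frac{\ell_t}t\sqrt{\frac{d\ell_t}{t\,q(\ell_t)^6}}\le36\,\frac{\ell_t}t.$$

Thus (5) yields

$$\mathbb ER_i(T)\le\Gamma+39\sum_{t\le T}\min\{1,\ell_t/t\}.$$

The sequence $\ell_t$ is nonincreasing. For $a\le\ell_1$, let $t_a$ be the last $t\le T$ with $\ell_t\ge a$. Then

$$\Gamma=\sum_{a\le\ell_1}\int_{a-1}^a\Big(2+\log_+\frac{t_a}z\Big)dz\le\sum_{a\le\ell_1}\Big(3+\log_+\frac{t_a}a\Big),$$

$$\sum_{t\le T}\min\{1,\ell_t/t\}=\sum_{a\le\ell_1}\ \sum_{a\le t\le t_a}\frac1t\le\sum_{a\le\ell_1}\Big(1+\log_+\frac{t_a}a\Big).$$

For $a\ge2$, the value $a-1$ fails the test in (2) at time $t_a$. For $a=1$ we have $q(0)=0$. In both cases,

$$\frac{t_a}a\le\min\Big\{\frac Ta,\frac d{q(a-1)^6}\Big\}\le\min\Big\{\frac Ta,\frac d{q(a-1)}\Big\}^6.$$

Since $\ell_1\le\tau$ and every term of $\Psi[q]$ is at least $\log2$, both sums are at most $C\Psi[q]$. ∎

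### H. Proof of Theorem 2

*Upper bound.* Put $H=2D/p$. By Lemma 8(a), $\tau\le H$, and $q(a)\ge(a/2H)^D$ for $D\le a\le H$.

Each term of (1) is at most $\log(1+T)$. For $D\le a<\tau$, the term containing $q(a)$ is also at most $\log(2d)+D\log(2H/a)$. Since $\sum_{a\le H}\log(2H/a)\le2H$,

$$\Psi[q]\le D\log(1+T)+H\min\{\log(1+T),\ \log(2d)+2D\}\le C\,\Xi.$$

Now apply Theorem 1.

*Lower bound.* Take two nodes at distance $D$, and put $k=\lceil D/2\rceil$. Every node is at distance at least $k$ from one of the two. So for one of them, say $i$, there is a set $S$ of at least $n/2$ nodes at distance at least $k$ from $i$.

Put $h=\lfloor k/(e^2\Delta p)\rfloor+1$. By Lemma 8(b), $q_S(a)=0$ for $a<k$. The same lemma gives $q_S(a)\le(ea\Delta p/k)^k\le e^{-k}<1/2$ for $a<h$. Both $k$ and $h$ are at most $D/p\le\sqrt T$. Therefore

$$\Psi[q_S]\ge\max\Big\{k\log(1+\sqrt T),\ \ h\min\{\log(1+\sqrt T),\ k+\log d\}\Big\}\ge\frac c\Delta\,\Xi.$$

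Apply Lemma 6 with $\mathcal S=\{S\}$ and $A=1/4$. ∎

## V. Extension to Increasingly Sparse Communication

We now let the gaps between communications grow, as suggested in [1]. Each link decides independently when to operate.

**Theorem 3.** *Fix a connected undirected graph, a dimension $d$, a node $i$ of eccentricity $D\ge2$, and $0<\gamma<1$. Suppose each edge is active independently with probability $t^{-\gamma}$ at step $t$. Up to constants depending on the graph, $d$, $\gamma$, $L$ and $\sigma$, the following hold for both $\mathcal R_i(T)$ and $\mathcal R_i^{\rm u}(T)$.*

1. *If $\gamma<1/(2D)$, the minimax regret is $\Theta(\log T)$.*
2. *If $\gamma\ge1/(2D)$, it is $\Omega(T^\alpha)$ and $O(T^\alpha\log^3T)$, where*
$$\alpha=\frac{2\gamma D-1}{2D-1}.$$

Each link operates about $T^{1-\gamma}$ times. With that many communication rounds fixed in advance, the regret is $\Omega(T^\gamma)$ [5]. Since $\alpha<\gamma$, independent random links do polynomially better for every $\gamma$.

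*Proof.* Put $\alpha=0$ in the first case.

*Upper bound.* Use $\ell_t=\max\{D,\lceil t^\alpha\rceil\}$. Fix $t$, and write $\ell=\ell_t$, $p=t^{-\gamma}$ and $H=\lfloor2D/p\rfloor$. Note that $D\le\ell\le H$.

Before step $t$, every edge probability is at least $p$. By coupling, $q(t-a,t)$ is at least the value $q(a)$ for the i.i.d. network with parameter $p$. Lemmas 8(a) and 7(b) give

$$V_t\le\sum_{a=\ell}^H\Big(\frac{4D}{pa}\Big)^{D/2}+6H=O\big(\ell\,(p\ell)^{-D/2}\log(2t)\big).$$

Here we used $D\ge2$ twice: $a^{-D/2}\le\ell^{1-D/2}/a$ for $a\ge\ell$, and $H=O(\ell(p\ell)^{-D/2})$ because $p\ell\le2D$.

The last minimum in (5) is therefore

$$O\big(\ell^{3/2-D}\,t^{\gamma D-3/2}\log^2(2t)\big).$$

In the first case this is summable. In the second it is $O(t^{\alpha-1}\log^2(2t))$, because $\alpha(D-\frac12)=\gamma D-\frac12$. The other terms of (5) total $O(T^\alpha\log T)$ by Lemma 3. Summing proves both upper bounds.

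*Lower bound.* Apply Lemma 5 with $A=1/(2n)$ and $S_m=\{j\}$, where $j$ is at distance $D$ from $i$. Taking $m_0=0$ and every $b_m=1$ gives $\Omega(\log T)$.

In the second case, take $m_0=m_1$. Let $b=b_{m_1}$ be the largest power of two not exceeding $\max\{1,\epsilon T^\alpha\}$, where $\epsilon\le1/4$ is a small constant. If $b=1$, then (6) is trivial. Otherwise, the edge probabilities in this phase are at most $4T^{-\gamma}$. By Lemma 8(b), the probability in (6) is at most

$$(4nbT^{-\gamma})^D\le(4n)^D\,\epsilon^{D-1/2}\sqrt{b/T}.$$

So (6) holds for small enough $\epsilon$, and Lemma 5 gives $\Omega(T^\alpha)$. ∎

## VI. Extension to Unknown Networks

The optimal growth rate can be attained without knowing the link distribution, and it holds along individual sample paths.

**Theorem 4.** *There is a deterministic algorithm, using only $n$, $\mathcal W$, $L$ and $\sigma$, with the following property. For every i.i.d. network with strongly connected support, every loss sequence satisfying Assumptions 1 and 2, and every node $i$, almost surely*

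$$R_i(T)\le\frac{L^2}\sigma\big[(3D_i+1)\log T+X\big]\qquad\text{for all }T\ge1.$$

*Here $X\ge0$ is a random variable whose expectation is bounded in terms of $d$ and the network distribution alone.*

*Proof.* The nodes forward all losses as in Algorithm 1. From the arrival times, node $i$ knows $I_j(s,u)$ for all $s<u\le t$. For $1\le a<t$, let $\hat q_j(a,t)$ be the average of $I_j(1+ka,\,1+(k+1)a)$ over $0\le k<\lfloor(t-1)/a\rfloor$. This is an average of independent indicators with mean $q_j(a)$.

Run Algorithm 1 with $\ell_t=1$, but replace the weight $1/q_j(a)$ by

$$\omega_j(a,t)=\begin{cases}1/\max\{\hat q_j(a,t),\ t^{-1/8}\},&a\le t^{1/8},\\ 1,&a>t^{1/8}.\end{cases}$$

Call the resulting function $\tilde P_t$. Let $\hat P_t$ use the true weights, omitting the terms with $q_j(a)=0$, which almost surely never arrive. Put $\bar P_t=\mathbb E\hat P_t$.

Every term of $F_t$ that is missing from $\bar P_t$ has age less than $D_i$. So $F_t-\bar P_t$ is $3D_i$-Lipschitz. Let $M_t$ and $M_t'$ be the Lipschitz constants of $\hat P_t-\bar P_t$ and $\tilde P_t-\hat P_t$. Convexity and three applications of Lemma 2 give

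$$f^t(w_i(t))\le\langle f^t\rangle_{F_t}+\frac{3D_i}t+Z_t+\frac{\sqrt d\,M_t^2}{t^{3/2}}+\frac{M_t'}t,\tag{8}$$

where $Z_t=-d\operatorname{Cov}_{\bar P_t}(f^t,\hat P_t-\bar P_t)$. By Lemma 3, the first two terms on the right sum to at most

$$\min F_T+(3D_i+1)\log T+3D_i+3.$$

It remains to bound the other three terms uniformly in $T$.

Let $q_*$ be the smallest positive value of $q_j(a)$ over all $j$ and $a$. By Lemma 7(a),

$$v_a:=\max_{j:\,q_j(a)>0}\sqrt{\frac{1-q_j(a)}{q_j(a)}}\le q_*^{-1/2}\,2^{-\lfloor a/\tau\rfloor/2}.$$

As in Lemma 4, $\mathbb EM_t^2\le9(\sum_av_a)^2$. Hence $\sum_tM_t^2t^{-3/2}$ has finite expectation.

Next consider $M_t'$. For $t\ge q_*^{-8}$, $a\le t^{1/8}$ and $q_j(a)>0$,

$$\mathbb E\Big|\omega_j(a,t)-\frac1{q_j(a)}\Big|\le\frac{t^{1/8}}{q_*}\,\mathbb E|\hat q_j(a,t)-q_j(a)|=O(t^{1/8-7/16}).$$

For $a>t^{1/8}$, the expected weight error, multiplied by the arrival indicator, is at most $1-q_j(a)\le2^{-\lfloor a/\tau\rfloor}$. Summing over ages gives $\mathbb EM_t'=O(t^{-3/16})$. The finitely many smaller values of $t$ contribute a constant. Hence $\sum_tM_t'/t$ has finite expectation.

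Finally, write $Z_t=\sum_{a<t}Z_{t,a}$, where $Z_{t,a}$ is the contribution of the losses of age $a$. It is a centered function of $G_{t-a},\dots,G_{t-1}$. Lemma 2 and Minkowski's inequality give $(\mathbb EZ_{t,a}^2)^{1/2}\le3v_a/t$.

For fixed $a$, the variables with $t$ in one residue class modulo $a$ are independent. By Doob's inequality, the supremum of their absolute partial sums has expectation at most $6v_a(\sum_tt^{-2})^{1/2}\le8v_a$. Summing over classes and ages,

$$\mathbb E\sup_T\Big|\sum_{t\le T}Z_t\Big|\le8\sum_aav_a<\infty.$$

Let $X$ be the sum of this supremum, $\sqrt d\sum_tM_t^2t^{-3/2}$, $\sum_tM_t'/t$ and $3D_i+3$. Summing (8) completes the proof. None of the constants depends on the losses. ∎

## VII. Future Work

For losses fixed in advance, Theorem 1 identifies the property of an i.i.d. network that determines minimax regret: the lower tail of its delays, combined with the dimension as in (1).

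Several questions remain. Our algorithms forward and store losses, and they compute means of log-concave densities. We do not know whether averaging subgradients can attain the same bounds for non-smooth losses. For uniform losses, Theorem 1 supplies an upper bound on every i.i.d. network, but we do not claim that it is tight on all of them. On dense networks, one random neighbor may be a good substitute for a particular distant source. Our upper bounds also rely on the losses being independent of the links, and they do not cover an adversary who reacts to link activity.

## Appendix

**Lemma 7.** *Under Assumption 3, let $r(a)=\min_{S\in\mathcal S}q_S(a)$ for a nonempty family $\mathcal S$ of nonempty node sets. Then $r$ is nondecreasing, and:*

*(a) $1-r(a+b)\le(1-r(a))(1-r(b))$.*

*(b) If $r(\ell)>0$, then $\displaystyle\sum_{a\ge\ell}\sqrt{\frac{1-r(a)}{r(a)}}\le2\ell\,r(\ell)^{-3/2}$.*

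*(c) If $64b\le a$ and $r(a)\le1/2$, then $r(b)\le r(a)/32$.*

*Proof.* A path within a time window extends to any larger window by waiting at its endpoints. This proves monotonicity. Disjoint windows are independent, so (a) holds for each $q_S$, and hence for their minimum.

For (b), put $x=r(\ell)$. For $a\ge\ell$, we have $r(a)\ge x$ and $1-r(a)\le(1-x)^{\lfloor a/\ell\rfloor}$. The sum is therefore at most

$$\ell\,x^{-1/2}\sum_{k\ge1}(1-x)^{k/2}\le2\ell\,x^{-3/2}.$$

For (c), part (a) gives $1-r(a)\le e^{-64r(b)}$. So $64\,r(b)\le-\log(1-r(a))\le2r(a)$. ∎

**Lemma 8.** *Suppose the edges of an undirected graph of maximum degree $\Delta$ are active independently, across edges and steps.*

*(a) If every edge probability equals $p$ and every node is within distance $D$ of $i$, then $q(\lfloor2D/p\rfloor)\ge1/2$, and*

$$q(a)\ge\Big(\frac{pa}{4D}\Big)^D\qquad\text{for }D\le a\le2D/p.$$

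*(b) Suppose the edge probabilities in a window of $a$ steps are at most $p$, and every node of $S$ is at distance at least $k\ge1$ from $i$. Then $S$ reaches $i$ within that window with probability at most $\binom ak(\Delta p)^k$.*

*Proof.* For (a), fix a shortest path from a source to $i$. Crossing it takes at most $D/p$ steps in expectation, so Markov's inequality gives the first claim. For the second, give each successive edge of the path its own window of $\lfloor a/D\rfloor\ge a/(2D)$ steps. The edge is active at some time in its window with probability at least

$$\tfrac12\min\{1,\ p\lfloor a/D\rfloor\}\ge\frac{pa}{4D}.$$

These events are independent, and there are at most $D$ of them.

For (b), the last $k$ edges of a successful route form a walk ending at $i$, and they are used at $k$ distinct increasing times. There are at most $\Delta^k$ such walks and $\binom ak$ choices of times. Each choice succeeds with probability at most $p^k$. ∎

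## References

[1] K. I. Tsianos and M. G. Rabbat, "Distributed strongly convex optimization," arXiv:1207.3031, 2012.

[2] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

[3] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties," *IEEE Trans. Knowledge and Data Engineering*, vol. 25, 2013.

[4] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173.

[5] Y. Wan, G. Wang, W.-W. Tu, and L. Zhang, "Projection-free distributed online learning with sublinear communication complexity," *Journal of Machine Learning Research*, vol. 23, 2022.

[6] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334, 2026.

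[7] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, vol. 52, 2006.

[8] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[9] J. Lei, P. Yi, Y. Hong, J. Chen, and G. Shi, "Online convex optimization over Erdős–Rényi random networks," *NeurIPS*, 2020.

[10] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Information Theory*, vol. 48, 2002.

[11] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," *ICML*, 2013.

[12] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Information Theory*, vol. 51, 2005.

[13] N. Agarwal, S. Kale, K. Singh, and A. Thakurta, "Improved differentially private and lazy online convex optimization," arXiv:2312.11534, 2023.

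[14] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.

[15] U. Sherman and T. Koren, "Lazy OCO: Online convex optimization on a switching budget," arXiv:2102.03803.

[16] T. Lancewicki, S. Segal, T. Koren, and Y. Mansour, "Stochastic multi-armed bandits with unrestricted delay distributions," *ICML*, 2021.

[17] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, vol. 22, 1976.
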